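# Heavy-traffic approximations for layered networks with multi-server nodes and multiple bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a queueing network with two layers. In the first layer, customers move through finitely many nodes by Markovian routing. In the second layer, the nodes share one processor, subject to a sharing limit at each node. A node either serves several customers at once, as in limited processor sharing, or serves only the head of its line. We prove a heavy-traffic limit theorem for the joint queue length process when the sharing limits grow on the diffusion scale and the initial state is asymptotically invariant. Service times are general, subject to a Lindeberg-type second moment condition and, at multi-server nodes, a non-lattice limit law with no mass at zero. Any number of nodes may be bottlenecks. This extends a theorem of Aveklouris, Vlasiou, Zhang and Zwart for two head-of-the-line nodes with a single bottleneck. The limit lives on a line segment joined to an orthant, which has one dimension for each bottleneck. For stationary renewal arrivals and load approaching one from below, the steady-state distributions converge as well. The main step is a Liouville theorem for a Bellman equation satisfied by the fluid model.

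## 1 Introduction

We consider a two-layered model of a web server. The first layer is an open network of $J$ nodes, in which node $i$ has $K_i$ servers. The busy servers of all nodes are the jobs of the second layer, where they share one processor equally. We wish to approximate the joint queue length process when this processor is heavily loaded.

Aveklouris, Vlasiou, Zhang and Zwart [1, Theorem 4.1] proved that the diffusion-scaled queue lengths converge to a piecewise linear function of a one-dimensional reflected Brownian motion. They assume that there are two nodes, that exactly one is a bottleneck, and that each node gives its whole share of the processor to its first customer. They leave aside simultaneous service with general service times, for which the state is measure-valued.

Our main result, Theorem 4.1, removes all three restrictions. It needs only a second moment condition of the type used in [1], together with a non-lattice limit law without mass at zero at the nodes with simultaneous service. As in [1], the sharing limits grow on the diffusion scale and the initial state is asymptotically invariant.

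Below a critical workload, the limit is still a function of the workload. Above it, the bottleneck buffers move as an obliquely reflected Brownian motion in an orthant. With two or more bottlenecks and nondegenerate noise, the limit is not a continuous function of the workload (Corollary 4.2). Its drift then changes when a single server is added to a bottleneck node, although the number of servers tends to infinity. For stationary renewal input and load below one, we also justify the interchange of the heavy-traffic and steady-state limits (Corollary 4.3).

The proof has three steps. First, we measure time by the service attained per customer. In this clock, the numbers of admissions to service in the fluid model solve the Bellman equation of a semi-Markov decision problem. A maximum principle shows that the relevant solutions on the whole time axis are linear. Second, we show that limits of shifted fluid-scaled processes give such solutions. This yields a state-space collapse (SSC) for the customers in service. Third, we identify the limit of the buffer contents by a pathwise comparison argument.

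Apart from [1], the closest work is the following. Vlasiou, Zhang, Zwart and van der Mei [12] studied the network with multi-server Jackson nodes and described its SSC, in an account that [1] calls mostly heuristic. Zhang, Dai and Zwart [14] proved the diffusion limit of a single limited processor sharing queue, for atomless service laws with more than four moments. With one bottleneck, our limit has the form that [12] and [14] lead one to expect. Ghazali, Ben Tahar and Ezzidani [6] treat several classes with feedback, again with more than four moments, but without sharing limits.

Several of our tools have earlier sources. Shifted fluid scaling comes from the program of Bramson [2] and Williams [13], which was adapted to processor sharing in [7, 14]. The change of clock is used in [8] and [1]. Our maximum principle is a nonlinear version of the translation argument in the proof of the renewal theorem [5, Chapter XI]. Singular reflection matrices like ours occur for generalized processor sharing; see Ramanan [10] and Ramanan and Reiman [11]. The elimination of non-bottleneck nodes goes back to Chen and Mandelbaum [3]. The lemmas of Section 4.5 adapt the contraction and minimality properties of the usual reflection map [9, 4].

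Section 2 describes the model, and Section 3 analyzes the fluid model. Section 4 states and proves the diffusion limit theorem.

## 2 Model

### 2.1 Preliminaries and model description

Vectors are columns, $e$ is the vector of ones, and $|x|=\max_i|x_i|$. Inequalities, minima and maxima of vectors are componentwise. Subvectors and submatrices are indexed by sets of nodes. Processes are right continuous with left limits, and $\Rightarrow$ denotes convergence in distribution. All limit processes are continuous, so convergence of paths is locally uniform.

For a probability law $G$ on $(0,\infty)$ and a function $f$ on $\mathbb R$, we write $G*f(s)=\int f(s-r)\,G(dr)$. The law is *non-lattice* if it is not concentrated on the multiples of any positive number.

There are $J\ge1$ nodes. Let $E_i(t)$ count the external arrivals at node $i$ in $(0,t]$. The $j$th customer to leave node $i$ moves to node $l$ if $\varphi_i(j)$ is the $l$th unit vector, and leaves the network if $\varphi_i(j)=0$. The vectors $\varphi_i(j)$, $j\geq1$, are i.i.d. with mean $p_i=(p_{i1},\dots,p_{iJ})^\top$. The matrix $P=(p_{il})$ has spectral radius less than one. Simultaneous arrivals are ordered by a fixed rule that does not use their service requirements.

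Let $Q_i$ be the number of customers at node $i$, and let $K_i\ge1$ be its sharing limit. Put
$$Z_i=\min\{Q_i,K_i\},\qquad X_i=Q_i-Z_i .$$
We call $X_i$ the *buffer content*. When the network is nonempty, node $i$ receives service at rate $Z_i/e^\top Z$. Each node is of one of two types.

* At a *multi-server* (MS) node, $K_i$ is an integer, and each of the $Z_i$ oldest customers is served at rate $1/e^\top Z$.
* At a *head-of-the-line* (HL) node, the oldest customer receives the whole rate. This is the discipline of [1].

The customers in service at time $0$ have arbitrary positive residual requirements. These and $Q(0)$ form the initial state. The other customers of node $i$ have, in order of arrival, positive i.i.d. requirements $v_i(1),v_i(2),\dots$ with law $F_i$, mean $\beta_i=1/\mu_i$ and finite variance. The initial state, the process $E$ and all the sequences $v_i$ and $\varphi_i$ are mutually independent.

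Let $\lambda\ge0$ be the vector of nominal external arrival rates. Define
$$\gamma=(I-P^\top)^{-1}\lambda,\qquad \rho_i=\gamma_i\beta_i,\qquad \tau=(I-P)^{-1}\beta,\qquad M=\operatorname{diag}(\mu).$$
Throughout, we assume that $\gamma>0$ and that the nominal load is critical:
$$e^\top\rho=\tau^\top\lambda=1 .$$
Some of the $\lambda_i$ may vanish. The *rank* of node $i$ is the least number of routing steps needed to reach it from a node $l$ with $\lambda_l>0$. It is finite because $\gamma_i>0$. We shall use the matrices
$$\Pi_{ij}=\frac{\lambda_i\rho_j+\gamma_jp_{ji}}{\gamma_i},\qquad H=(I-P^\top)M-\lambda e^\top .$$

**Lemma 2.1.** *The matrix $\Pi$ is stochastic and irreducible. The off-diagonal entries of $H$ are nonpositive, $H\rho=0$ and $\tau^\top H=0$. For every nonempty proper subset $\mathcal A$ of the nodes, $H_{\mathcal{AA}}$ has a nonnegative inverse with positive diagonal.*

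*Proof.* The rows of $\Pi$ sum to one because $\gamma=\lambda+P^\top\gamma$. Under $\Pi$, a node of positive rank leads to a node of smaller rank, and a node of rank zero leads to every node. So $\Pi$ is irreducible, and $(I-\Pi_{\mathcal{AA}})^{-1}=\sum_{k\ge0}\Pi_{\mathcal{AA}}^k$. The claims on $H$ follow from $H=\operatorname{diag}(\gamma)(I-\Pi)\operatorname{diag}(\rho)^{-1}$ and $\tau^\top(I-P^\top)=\beta^\top$. ∎

### 2.2 System dynamics

Let $A_i(t)$ and $D_i(t)$ count all arrivals at node $i$ and all departures from it in $(0,t]$. With $\Phi(t)=\sum_i\sum_{j\le D_i(t)}(\varphi_i(j)-p_i)$, we have
$$Q(t)=Q(0)+A(t)-D(t),\qquad A(t)=E(t)+P^\top D(t)+\Phi(t). \tag{2.1}$$
Hence $D\le(I-P^\top)^{-1}(Q(0)+E+\Phi)$. The strong law of large numbers for the routing vectors then gives
$$|D(t)|\le C\big(|Q(0)|+|E(t)|\big)+\Theta, \tag{2.2}$$
where $C$ depends only on $P$, and the finite random variable $\Theta$ depends only on the routing vectors. In particular, there is no explosion.

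The process
$$B=D+Z=\min\{Q(0)+A,\;K+D\}$$
is nondecreasing. At an MS node its increments count admissions to service. For such a node, $Z_i(t,x)$ denotes the number of customers in service whose residual requirement exceeds $x$.

Define
$$S(t)=\int_0^t\frac{1_{\{Z(u)\ne0\}}}{e^\top Z(u)}\,du,\qquad T_i(t)=\int_0^tZ_i\,dS,\qquad Y_i(t)=K_iS(t)-T_i(t),$$
with $0/0=0$. We call $S$ the *service clock*. The process $T_i$ is the service given to node $i$. The process $Y_i$ is continuous and nondecreasing, and it is constant while $X_i>0$. We write $Y=(Y_1,\dots,Y_J)^\top$. The idle time of the processor is $Y_0(t)=t-e^\top T(t)$.

Let $W_i$ be the sum of the residual requirements of the customers at node $i$, counting only their current visit. We count future visits by their mean and define the total workload as
$$W_{\rm Tot}=\sum_iW_i+(\tau-\beta)^\top Q .$$
Let $V_i(t)$ be the sum of $v_i(j)-\beta_i$ over the arrivals at node $i$ in $(0,t]$. Put
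$$\xi(t)=E(t)-\lambda t+\Phi(t)+(I-P^\top)MV(t),\qquad U_i=\mu_iW_i-Q_i .$$

**Lemma 2.2.** *For all $t\ge0$,*
$$Q(t)-Q(0)+(I-P^\top)\big(U(t)-U(0)\big)=\xi(t)+\lambda Y_0(t)+H\big(Y(t)-KS(t)\big), \tag{2.3}$$
$$W_{\rm Tot}(t)=W_{\rm Tot}(0)+\tau^\top\xi(t)+Y_0(t). \tag{2.4}$$

*Proof.* We have $W_i(t)-W_i(0)=V_i(t)+\beta_iA_i(t)-T_i(t)$. By (2.1), this says that $D=MT-MV+U-U(0)$. Substitute this expression in $Q-Q(0)=E+\Phi-(I-P^\top)D$. Using $t=e^\top T+Y_0$ and $T=KS-Y$, we obtain (2.3). Multiplication by $\tau^\top$ gives (2.4). ∎

Since $Y_0$ increases only when $W_{\rm Tot}=0$, the total workload is the one-dimensional reflection at zero of $W_{\rm Tot}(0)+\tau^\top\xi$.

## 3 Fluid analysis

In this section the $K_i$ are arbitrary positive numbers, and $F_i$ is non-lattice at each MS node. Let $G_i=F_i$ at an MS node. At an HL node, let $G_i$ be the exponential law with mean $\beta_i$. Let $G_i^e$ be the law with density $\mu_iG_i(x,\infty)$, and let $\beta_i^e<\infty$ be its mean. At an HL node, $\beta^e_i=\beta_i$.

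### 3.1 Definition and invariant points

We run the fluid model in the service clock and on the whole real line.

**Definition 3.1 (Fluid model).** A *fluid model solution* consists of right-continuous functions $\bar B,\bar D,\bar Q,\bar Z:\mathbb R\to\mathbb R^J$ with the following properties. The function $\bar B$ is nondecreasing, $\bar B(\cdot+1)-\bar B(\cdot)$ and $\bar Q$ are bounded, and for some $q\in\mathbb R^J$,
$$\bar Q(s)=q+\lambda\int_0^se^\top\bar Z(r)\,dr-(I-P^\top)\bar D(s), \tag{3.1}$$
$$\bar Z=\min\{\bar Q,K\}=\bar B-\bar D, \tag{3.2}$$
$$\bar D_i=G_i*\bar B_i,\qquad i=1,\dots,J. \tag{3.3}$$

Put
$$z^*=\min_i\frac{K_i}{\rho_i},\qquad \beta^*=\sum_i\rho_i(\beta_i^e+\tau_i-\beta_i),\qquad w^*=\beta^*z^* .$$
We call $w^*$ the *critical workload*. A vector $q\ge0$ is an *invariant point* if $\min\{q,K\}=\zeta\rho$ for some $\zeta\in[0,z^*]$. Each invariant point gives a solution with $\bar Q\equiv q$ and $\bar D(s)=\zeta\gamma s$. The next theorem is the converse.

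**Theorem 3.1.** *For every fluid model solution there is a $\zeta\in[0,z^*]$ such that $\bar B(s)=\bar B(0)+\zeta\gamma s$ and $\bar Z(s)=\zeta\rho$ for all $s\in\mathbb R$. The function $\bar Q$ is constant.*

The proof occupies the rest of this section.

### 3.2 Reduction to a Bellman equation

For measurable $f:\mathbb R\to\mathbb R^J$ of at most linear growth, define
$$(\mathsf Af)_i=\frac{\lambda_i}{\gamma_i}\sum_j\rho_j\,G_j^e*f_j+\sum_j\frac{\gamma_jp_{ji}}{\gamma_i}\,G_j*f_j,\qquad(\mathsf Df)_i=G_i*f_i .$$
Both $(\mathsf Af)_i(s)$ and $(\mathsf Df)_i(s)$ are averages of values $f_j(r)$ with $r<s$. In the first, component $j$ has total weight $\Pi_{ij}$.

**Lemma 3.2.** *Given a fluid model solution, put $b_i=\bar B_i/\gamma_i$ and $k_i=K_i/\gamma_i$. There are $c\in\mathbb R^J$ and $C<\infty$ such that*
$$b=\min\{c+\mathsf Ab,\;k+\mathsf Db\}, \tag{3.4}$$
$$|b_i(s)-b_j(s')|\le C(1+|s-s'|)\quad\text{for all }i,j,s,s'. \tag{3.5}$$

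*Proof.* Integrate the identity
$$\int_0^s\big(\bar B_j(u)-\bar B_j(u-r)\big)du=\int_0^r\big(\bar B_j(s-x)-\bar B_j(-x)\big)dx$$
against $G_j(dr)$. This shows that $\int_0^s\bar Z_j$ equals $\rho_jG_j^e*b_j(s)$ plus a constant. By (3.1) and (3.3), we get $\bar Q_i+\bar D_i=\gamma_i(c+\mathsf Ab)_i$ for a suitable $c$. Since $\bar B=\min\{\bar Q+\bar D,K+\bar D\}$, equation (3.4) follows.

The unit increments of $b$ are bounded, and all the laws $G_j$ and $G_j^e$ have finite means. Hence $\mathsf Ab-\Pi b$ and $\mathsf Db-b$ are bounded. So is $(c+\mathsf Ab-\mathsf Db)_i=\bar Q_i/\gamma_i$. Therefore $(\Pi-I)b$ is bounded. By irreducibility, the kernel of $\Pi-I$ is spanned by $e$, so all differences $b_i-b_j$ are bounded. This gives (3.5). ∎

Fix $c$ and $C$. Let $\mathcal S$ be the set of all nondecreasing right-continuous functions that satisfy (3.4) and (3.5). It is invariant under time shifts and under addition of multiples of $e$.

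**Lemma 3.3.** *Every sequence in $\mathcal S$, normalized by $b_1(0)=0$, has a subsequence that converges to some $b\in\mathcal S$ at all continuity points of $b$.*

*Proof.* Helly's theorem gives a nondecreasing right-continuous limit $b$, which satisfies (3.5). For all but countably many $s$, the point $s-r$ is a continuity point of $b$ for $r=0$ and for almost every $r$ under each $G_j$ and $G_j^e$. Dominated convergence gives (3.4) at these $s$. Both sides of (3.4) are right continuous, so it holds everywhere. ∎

### 3.3 Local analysis: a maximum principle

The difference $f$ of any two solutions of (3.4) satisfies
$$f\le\max\{\mathsf Af,\mathsf Df\}. \tag{3.6}$$
Let $\ell_j\in(0,\infty]$ be the supremum of the support of $G_j$.

**Lemma 3.4.** *Let $f$ be bounded and measurable and satisfy (3.6). Suppose that $m=\sup_{j,s}f_j(s)$ is attained and that the sets $\Sigma_j=\{s:f_j(s)=m\}$ are closed. Then at least one of the following holds.*

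*(a) There is an $s_0$ such that $(s_0-\ell_j,s_0]\subset\Sigma_j$ for every $j$.*

*(b) There is a node $i$ such that $\operatorname{dist}(s,\Sigma_i)\to0$ as $s\to-\infty$.*

*Proof.* Among the nodes with $\Sigma_i\neq\emptyset$, choose $i$ of minimal rank. By (3.6), each $s\in\Sigma_i$ satisfies $(\mathsf Af)_i(s)=m$ or $(\mathsf Df)_i(s)=m$.

Suppose that $(\mathsf Af)_i(s_0)=m$ for some $s_0$. Then $\Sigma_j\ne\emptyset$ whenever $p_{ji}>0$. Minimality of the rank forces $\lambda_i>0$. Hence $G_j^e*f_j(s_0)=m$ for every $j$. The density of $G_j^e$ is positive on $(0,\ell_j)$ and $\Sigma_j$ is closed, so (a) holds.

Otherwise $G_i*f_i(s)=m$ for all $s\in\Sigma_i$. Then $s-r\in\Sigma_i$ whenever $s\in\Sigma_i$ and $r$ is in the support of $G_i$. For a non-lattice law on $(0,\infty)$, the distance from $x$ to the set of finite sums of support points tends to zero as $x\to\infty$ [5, Section V.4a]. This gives (b). ∎

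### 3.4 Global analysis: all solutions are invariant

*Proof of Theorem 3.1.* We show that all members of $\mathcal S$ are linear with a common slope.

*Step 1: continuity.* Let $m$ be the supremum of the jump sizes of all components of all members of $\mathcal S$. It is finite by (3.5). Shift nearly maximal jumps to time $0$ and apply Lemma 3.3. By monotonicity, the limit $b$ has a jump of size $m$ at $0$.

The left-continuous version $b(\cdot-)$ also solves (3.4), so $f=b-b(\cdot-)$ satisfies (3.6). Suppose that $m>0$. By (3.5), the number of points of $\Sigma_j$ in a unit interval is bounded, uniformly over such intervals. Thus the sets $\Sigma_j$ are closed, and both alternatives of Lemma 3.4 fail. This contradiction shows that $m=0$.

All members of $\mathcal S$ are therefore continuous. By monotonicity, the convergence in Lemma 3.3 is locally uniform. Below, a *limit of $b$ at $\pm\infty$* means a subsequential limit of $b(s+\cdot)-b_1(s)e$ as $s\to\pm\infty$.

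*Step 2: extremal increments.* Fix $h>0$. Let $m^+$ and $m^-$ be the largest and smallest values of $b_i(s+h)-b_i(s)$ over all $b\in\mathcal S$, $i$ and $s$. They are attained, by compactness. We claim that there are $b^+,b^-\in\mathcal S$ with
$$b^\pm(s+h)-b^\pm(s)=m^\pm e\quad\text{for all }s. \tag{3.7}$$
Let $b$ attain $m^+$, and apply Lemma 3.4 to $f=b(\cdot+h)-b$.

In case (a), the function $g=m^+e-f$ is nonnegative and satisfies (3.6), and $g_j$ vanishes on $(s_0-\ell_j,s_0]$. Choose $\delta>0$ such that every $G_j$ and $G_j^e$ gives mass at most $1/2$ to $(0,\delta]$. By (3.6), the supremum of $|g|$ on $(s_0,s_0+\delta]$ is at most half of itself, so it is zero. By iteration, $g=0$ on $[s_0,\infty)$. Any limit of $b$ at $+\infty$ serves as $b^+$.

In case (b), replace $b$ by one of its limits at $-\infty$. Then $f_i\equiv m^+$. For every $j$ and $s>0$,
$$\int_0^s(m^+-f_j)=\int_0^s(f_i-f_j)=\int_s^{s+h}(b_i-b_j)-\int_0^h(b_i-b_j)\le2Ch .$$
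So the nonnegative function $m^+-f_j$ is integrable on $[0,\infty)$. Again, any limit of $b$ at $+\infty$ serves as $b^+$.

To obtain $b^-$, let $b$ attain $m^-$ and apply the same argument to $f=b-b(\cdot+h)$, whose maximum is $-m^-$.

*Step 3: comparison.* Suppose that $m^+>m^-$, and put $f=b^+-b^-$. By (3.7), each $f_j(s)$ tends to $\pm\infty$ as $s\to\pm\infty$. So there is a first time $s$ at which $\max_jf_j(s)=0$. All earlier values of $f$ are negative, and hence $\mathsf Af(s)<0$ and $\mathsf Df(s)<0$. This contradicts (3.6).

Thus $b_i(s+h)-b_i(s)$ depends only on $h$. It is additive and nondecreasing in $h$, so it equals $\zeta h$ for some $\zeta\ge0$. Equations (3.2) and (3.3) now give $\bar Z\equiv\zeta\rho\le K$. Finally, $\bar Q$ is constant by (3.1), because $(I-P^\top)\gamma=\lambda$. ∎

## 4 Diffusion approximations

Consider a sequence of networks indexed by $n$, with the same node types and the same $P$, $\beta$ and $\lambda$. A hat denotes diffusion scaling. For example,
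$$\hat Q^n(t)=\frac{Q^n(n^2t)}n,\qquad \hat S^n(t)=\frac{S^n(n^2t)}n,\qquad \hat Z_i^n(t,x)=\frac{Z_i^n(n^2t,x)}n .$$
We make four assumptions.

**(A1)** The processes $(E^n(n^2t)-\lambda n^2t)/n$ converge in distribution to a Brownian motion with drift $\alpha$ and possibly singular covariance matrix $\Gamma_E$.

**(A2)** For each $i$, the variables $v_i^n(1)^2$ are uniformly integrable, and the variance of $v_i^n(1)$ converges to $\beta_i^2c_i^2$. At each MS node, $F_i^n$ converges weakly to a non-lattice law $F_i$ on $(0,\infty)$.

**(A3)** For each $i$, we have $K_i^n/n\to K_i\in(0,\infty)$ and
$$\kappa_i^n:=K_i^n-\rho_i\min_j\frac{K_j^n}{\rho_j}\to\kappa_i\in[0,\infty].$$

The last convergence always holds along a subsequence. From now on, the quantities of Section 3 refer to the limits $K_i$ and $F_i$.

**Definition 4.1 (Bottleneck).** Node $i$ is a *bottleneck* if $\kappa_i<\infty$. We write $\mathcal B$ for the set of bottlenecks and $\mathcal N$ for its complement.

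The set $\mathcal B$ is nonempty, and $K_i=\rho_iz^*$ for $i\in\mathcal B$. If $K^n=nK$, then $\mathcal B$ is the set of minimizers of $K_i/\rho_i$, as in [1]. The state space of the limit is the following set of invariant points:
$$\mathcal I=\{\zeta\rho+x:\ 0\le\zeta\le z^*,\ x\ge0,\ x_{\mathcal N}=0,\ (z^*-\zeta)x=0\}.$$
For an MS node, we measure the distance of the residual requirements from equilibrium by
$$d_i^n(t)=\int_0^\infty\big|\hat Z_i^n(t,x)-\hat Z_i^n(t)\,G_i^e(x,\infty)\big|\,dx .$$

**(A4)** We have $\hat Q^n(0)\Rightarrow\hat Q(0)=\zeta_0\rho+x_0$, a random element of $\mathcal I$ written in the form above. At MS nodes, $d_i^n(0)\Rightarrow0$. At HL nodes, the initial residual requirement divided by $n$ tends to zero in probability.

An empty initial state satisfies (A4).

To describe the limit, we eliminate the nodes in $\mathcal N$. For $x\in\mathbb R^J$, put
$$\tilde x=x_{\mathcal B}-H_{\mathcal{BN}}H_{\mathcal{NN}}^{-1}x_{\mathcal N},\qquad \tilde H=H_{\mathcal{BB}}-H_{\mathcal{BN}}H_{\mathcal{NN}}^{-1}H_{\mathcal{NB}} .$$
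The correction terms are absent if $\mathcal N$ is empty. By Lemma 2.1, $\tilde H$ has nonpositive off-diagonal entries, and
$$\widetilde{Hx}=\tilde Hx_{\mathcal B},\qquad\tau_{\mathcal B}^\top\tilde x=\tau^\top x,\qquad\tau_{\mathcal B}^\top\tilde H=0 . \tag{4.1}$$

**Definition 4.2 (Reflection problem).** Let $\chi:[0,\infty)\to\mathbb R^{\mathcal B}$ and $w:[0,\infty)\to[0,\infty)$ be continuous. A continuous path $x\ge0$ in $\mathbb R^{\mathcal B}$ *solves the reflection problem for $(\chi,w)$* if $\tau_{\mathcal B}^\top x=w$ and the following holds. On every interval $[a,b]$ on which $w>0$,
$$x(t)=x(a)+\chi(t)-\chi(a)+\tilde Hy(t)$$
for some continuous nondecreasing $y$ with $y(a)=0$ and $\int_a^bx_i\,dy_i=0$ for all $i\in\mathcal B$.

Let $\hat\xi$ be a Brownian motion started at $0$ and independent of $\hat Q(0)$, with drift $\alpha$ and covariance matrix
$$\Gamma=\Gamma_E+\sum_i\gamma_i\big(\operatorname{diag}(p_i)-p_ip_i^\top\big)+(I-P^\top)\operatorname{diag}(\gamma_ic_i^2)(I-P).$$
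Let $\hat W_{\rm Tot}$ be the reflection at zero of $\beta^*\zeta_0+\tau^\top x_0+\tau^\top\hat\xi$, and put
$$\chi(t)=\hat\xi_{\mathcal B}(t)-H_{\mathcal{BN}}H_{\mathcal{NN}}^{-1}\hat\xi_{\mathcal N}(t)-\frac{t}{z^*}\tilde H\kappa_{\mathcal B}. \tag{4.2}$$
We can now state the main result.

**Theorem 4.1.** *Assume (A1)–(A4). Almost surely, the reflection problem for $(\chi,(\hat W_{\rm Tot}-w^*)^+)$ has exactly one solution $\hat X_{\mathcal B}$ that starts at $(x_0)_{\mathcal B}$. With $\hat X_{\mathcal N}=0$, we have*
$$\hat Q^n(\cdot)\ \Rightarrow\ \hat Q(\cdot):=\frac{\min\{\hat W_{\rm Tot}(\cdot),w^*\}}{\beta^*}\,\rho+\hat X(\cdot).$$
*Moreover, $\sup_{t\le t_0}d_i^n(t)\Rightarrow0$ for every MS node $i$ and every $t_0<\infty$.*

If $\mathcal B=\{1\}$, then $\hat X_1=(\hat W_{\rm Tot}-w^*)^+/\tau_1$. Take in addition two HL nodes, $K^n=nK$, and independent renewal arrivals with rates $\lambda_i(1-\theta/n)$. Then $\beta^*=\tau^\top\rho$ and $\tau^\top\alpha=-\theta$, and we recover [1, Theorem 4.1].

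For an example with two bottlenecks, take $J=2$, $P=0$, $\beta_i=1$, $\lambda_i=1/2$ and $K^n=(n+k,n)^\top$, with a fixed integer $k\geq0$. Then
$$\chi(t)=\hat\xi(t)+\tfrac k4(-1,1)^\top t,$$
so every additional server changes the drift. If instead $k=k_n\to\infty$ with $k_n=o(n)$, node 1 is no longer a bottleneck, although $K_1/\rho_1=K_2/\rho_2$.

The first corollary shows that no further collapse takes place. Its hypothesis holds if all $c_i>0$, and in particular if all nodes are MS nodes.

**Corollary 4.2.** *Assume (A1)–(A4), and let $\Gamma$ be nonsingular. For each $t>0$, the law of $\hat Q(t)$ has support $\mathcal I$. Consequently, $\hat Q(t)$ is a continuous function of $\hat W_{\rm Tot}(t)$ if and only if there is a single bottleneck.*

**Corollary 4.3.** *Assume (A2) and (A3), and let the networks start empty. Let $E_i^n=0$ if $\lambda_i=0$. Let the other $E_i^n$ be independent stationary renewal processes with rates $\lambda_i(1-\theta/n)$, where $n>\theta>0$. Suppose that their interarrival times are positive, with uniformly integrable squares and convergent variances. Then $Q^n(t)$ and $\hat Q(t)$ have limits in distribution $Q^n(\infty)$ and $\hat Q(\infty)$ as $t\to\infty$, and*
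$$Q^n(\infty)/n\Rightarrow\hat Q(\infty).$$

The proofs are arranged as follows. Assumptions (A1)–(A4) are in force throughout.

1. In Section 4.1 we prove convergence of the total workload.
2. In Section 4.2 we construct events of high probability on which we can argue pathwise.
3. In Sections 4.3 and 4.4 we apply Theorem 3.1 to shifted processes and deduce SSC.
4. In Sections 4.5 and 4.6 we identify the limit of the buffer contents and prove Theorem 4.1.
5. In Section 4.7 we prove the corollaries.

### 4.1 Convergence of the total workload

**Lemma 4.4.** *We have $(\hat Q^n(0),\hat\xi^n,\hat W^n_{\rm Tot},\hat Y_0^n)\Rightarrow(\hat Q(0),\hat\xi,\hat W_{\rm Tot},\hat Y_0)$, where $\hat Y_0$ is continuous. For each $t_0$, the variables $\sup_{t\le t_0}|\hat Q^n(t)|$ are tight.*

*Proof.* By (2.1), (2.2) and (A1), both $A^n(n^2t_0)$ and $D^n(n^2t_0)$ are $O_{\mathbb P}(n^2)$. By (A2), Donsker's theorem for triangular arrays applies to the partial sums of $v_i^n(j)-\beta_i$. It also applies to those of $\varphi_i(j)-p_i$. Hence $\hat\xi^n$ is stochastically bounded on $[0,t_0]$. By (2.4), so is $\hat W^n_{\rm Tot}$.

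The Brownian limits are continuous. Therefore centered sums over $O(n)$ consecutive indices among the first $O(n^2)$ are uniformly $o_{\mathbb P}(n)$. If $Q_i^n\ge K_i^n+Ln$ for an integer $L$, the $Ln$ youngest customers at node $i$ have not been served, and so $W_i^n\ge\beta_iLn-o_{\mathbb P}(n)$. Taking $L$ large shows that $\hat Q^n$ is stochastically bounded.

Dividing (2.1) by $n^2$ now shows that $D^n(n^2t)/n^2$ and $A^n(n^2t)/n^2$ converge to $\gamma t$, locally uniformly in probability. Independence and the random time-change theorem give $(\hat Q^n(0),\hat\xi^n)\Rightarrow(\hat Q(0),\hat\xi)$.

By (A4) and the law of large numbers, $\hat W_i^n(0)-\beta_i^e\hat Z_i^n(0)-\beta_i\hat X_i^n(0)\Rightarrow0$. Thus $\hat W^n_{\rm Tot}(0)\Rightarrow\beta^*\zeta_0+\tau^\top x_0$, jointly with the above. The result follows from (2.4) and continuity of the one-dimensional reflection map. ∎

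### 4.2 Bounding the admissions and the large requirements

A customer with a large requirement stays in service for a long time. The next lemma controls such customers with second moments only. Fix a node, whose index we omit, and an integer $L\geq1$. Define
$$R^n(m)=\frac1n\max_{k\le Ln^2}\sum_{j\le k}v^n(j)\,1\{v^n(j)>m,\ k-j\le Ln\,v^n(j)\}.$$

**Lemma 4.5.** *For every $\epsilon>0$, $\lim_{m\to\infty}\limsup_n\mathbb P(R^n(m)>\epsilon)=0$.*

*Proof.* Since $R^n$ is nonincreasing, we may take $m\ge1$ to be a power of two. Fix $\delta\in(0,1)$. By (A2) and a union bound, $\max_{j\le Ln^2}v^n(j)\le\delta n$ with probability tending to one.

Let $y$ range over the powers of two with $m\le y<\delta n$. Cover the indices $1,\dots,Ln^2$ by at most $n/y$ consecutive blocks of length $2Lny$. Let $N_y$ be the largest number of requirements in $(y,2y]$ found in one block. For any $k$, the terms of this size in the sum defining $R^n(m)$ lie in at most two blocks. On the event above, therefore,
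$$R^n(m)\le\frac4n\sum_yyN_y .$$
Put $\pi_y=\mathbb P(y<v^n(1)\le2y)$. Each block count is binomial, so Jensen's inequality gives
$$\exp(\mathbb EN_y)\le\mathbb E\exp(N_y)\le\frac ny\exp(4Lny\pi_y).$$
Since $x\log(1/x)\le\sqrt x$ on $(0,1)$, we obtain
$$\frac4n\sum_yy\,\mathbb EN_y\le4\sum_y\sqrt{y/n}+16L\sum_yy^2\pi_y\le14\sqrt\delta+16L\,\mathbb E\big[v^n(1)^2;\,v^n(1)>m\big].$$
Apply Markov's inequality. Then let $n\to\infty$, $\delta\to0$ and $m\to\infty$, in this order. ∎

**Lemma 4.6.** *Fix $t_0,\epsilon>0$. There are constants $C,C_1$ and events $\mathcal G^n$ with $\liminf_n\mathbb P(\mathcal G^n)\ge1-\epsilon$ such that every sequence of sample points $\omega_n\in\mathcal G^n$ has the following properties on $[0,n^2(t_0+1)]$.*

*(G1) We have $|Q^n|\le Cn$ and $|Q^n(0)+A^n|\le Cn^2$.*

*(G2) For each $L$, the increments of $E^n(t)-\lambda t$ and $Y_0^n(t)$ over intervals of length at most $Ln$ are uniformly $o(n)$. So are the sums, over at most $Ln$ consecutive indices $j\le Cn^2$, of*
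$$v_i^n(j)-\beta_i,\qquad\varphi_i(j)-p_i,\qquad1\{v_i^n(j)>x\}-F_i(x,\infty).$$
*The last case applies to each MS node and each $x$ in a fixed countable dense set of continuity points of $F_i$.*

*(G3) The distance from $\hat Q^n(0)$ to $\mathcal I$ tends to zero, as do the quantities that vanish in (A4).*

*(G4) For large $n$ and $0<t\le t'$, we have $B_i^n(t')-B_i^n(t-)\le C_1n\,(1+S^n(t')-S^n(t))$.*

*(G5) At every MS node and every time, the requirements $v_i^n(j)>m$ of the customers in service sum to at most $n\,\varepsilon_n(m)$, where $\lim_{m\to\infty}\limsup_n\varepsilon_n(m)=0$.*

*Proof.* By Lemma 4.4 and its proof, (G1) has probability at least $1-\epsilon/2$ if $C$ is large. Properties (G2) and (G3) concern countably many quantities. Each tends to zero in probability, by (A1), (A4), Lemma 4.4 and Donsker's theorem. A diagonal argument makes them tend to zero on events whose probability tends to one.

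We deduce (G4) from these properties. At an MS node, choose $h>0$ in the dense set with $F_i(h,\infty)>1/2$. Suppose that $S^n(t')-S^n(t)\le h$. Every customer admitted during $[t,t']$ with requirement above $h$ is still in service at $t'$, so there are at most $K_i^n$ of them. The admitted customers have consecutive indices. By (G2), they number at most $3K_in+1$ for large $n$.

An HL node receives at most $K_i^n$ units of service while the service clock advances by one. All departures in such an interval, except possibly the first, correspond to consecutive requirements served entirely within it. By (G2), they number at most $2\mu_iK_in+2$ for large $n$. Also $0\le B_i^n-D_i^n\le K_i^n$. For both node types, subdividing the range of $S^n$ gives (G4).

For (G5), let $k$ be the last index admitted by time $t'$. Suppose that customer $j$ was admitted at time $t$, is in service at $t'$, and has $v_i^n(j)>m\ge1$. Then $S^n(t')-S^n(t)<v_i^n(j)$, so (G4) gives $k-j\le2C_1n\,v_i^n(j)$. We may therefore take $\varepsilon_n(m)$ to be the maximum of $R^n(m)$ over the MS nodes, with $L\ge\max\{C,2C_1\}$.

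By Lemma 4.5, for each integer $r\ge1$ there are $m_r$ and $n_r$ such that $\mathbb P(\varepsilon_n(m_r)>1/r)\le\epsilon2^{-r-1}$ for $n\ge n_r$. Remove these exceptional events from $\mathcal G^n$ for all $r$ with $n_r\le n$. This costs probability at most $\epsilon/2$ and gives (G5). ∎

### 4.3 Shifted fluid-scaled processes

Fix sample points $\omega_n\in\mathcal G^n$ and times $t_n\le n^2t_0$ with $Q^n(t_n)\ne0$. Put
$$s_n=S^n(t_n),\qquad t_n(u)=\sup\{t\ge0:S^n(t)\le s_n+u\},\quad u\in\mathbb R,$$
where $\sup\emptyset=0$. Then $t_n(0)=t_n$.

By (G2), the service clock advances by at least $(Ln-o(n))/e^\top K^n$ in any interval of length $Ln$. Hence $t_n(u)-t_n=O(n)$, locally uniformly in $u$. In particular, Lemma 4.6 applies at time $t_n(u)$ for large $n$. Define
$$\bar Q^n(u)=\frac{Q^n(t_n(u))}n,\qquad\bar D^n(u)=\frac{D^n(t_n(u))-D^n(t_n)}n .$$
Define $\bar Z^n(u)$ and $\bar Z_i^n(u,x)$ in the same way as $\bar Q^n$, and $\bar T^n$ in the same way as $\bar D^n$. Put $\bar B^n=\bar D^n+\bar Z^n$.

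**Proposition 4.7.** *Every subsequence has a further subsequence along which, for some $\zeta\in[0,z^*]$, we have $\bar Z^n(0)\to\zeta\rho$ and*
$$\bar Z_i^n(0,x)\to\zeta\rho_iG_i^e(x,\infty)\quad\text{for all MS nodes }i\text{ and all }x\ge0 .$$

*Proof. Step 1: extracting a limit.* By (2.1) and (G1)–(G4), locally uniformly in $u$,
$$\bar Q^n(u)=\bar Q^n(0)+\lambda e^\top\bar T^n(u)-(I-P^\top)\bar D^n(u)+o(1). \tag{4.3}$$
A change of variables gives $\bar T^n(u)=\int_0^u\bar Z^n(r)1_{\{r\ge-s_n\}}dr$.

Pass to a subsequence along which $s_n\to s_*\in[0,\infty]$, $\bar Q^n(0)\to q$ and $\hat Z^n(0)\to\zeta'\rho$ for some $\zeta'$. The last is possible by (G3). By the Arzelà–Ascoli theorem, we may assume that $\bar T^n\to T^\circ$ locally uniformly. By (G4) and Helly's theorem, we may also assume that $\bar B^n\to B^\circ$ and $\bar D^n\to D^\circ$ at the continuity points of the right-continuous limits. Put
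$$\bar Z=B^\circ-D^\circ,\qquad\bar Q=q+\lambda e^\top T^\circ-(I-P^\top)D^\circ .$$
Off a countable set, these are the limits of $\bar Z^n$ and $\bar Q^n$. By right continuity, $\bar Q$ is bounded and $\bar Z=\min\{\bar Q,K\}$.

If $s_*<\infty$, the limits are constant on $(-\infty,-s_*)$, where $\bar Z=\zeta'\rho$. We replace this constant past by an invariant one. Let $\psi(u)=\zeta'\min\{u+s_*,0\}$, with $\psi=0$ if $s_*=\infty$, and set
$$\bar B=B^\circ+\gamma\psi,\qquad\bar D=D^\circ+\gamma\psi,\qquad\bar T=T^\circ+\rho\psi .$$
Then $\bar T(u)=\int_0^u\bar Z$ for all $u$. Since $(I-P^\top)\gamma=\lambda$, equations (3.1) and (3.2) hold on $\mathbb R$. The unit increments of $\bar B$ are bounded by (G4). It remains to verify (3.3).

*Step 2: HL nodes.* The service given to an HL node in an interval differs from the total requirement of its departures in that interval by at most twice the largest requirement. By (G2) and (G3), the largest requirement is $o(n)$, and $\bar D_i^n-\mu_i\bar T_i^n\to0$. Thus $\bar D_i=\mu_i\bar T_i$, and so $\bar D_i'=\mu_i(\bar B_i-\bar D_i)$ almost everywhere. The only solution of this linear equation with at most linear growth on $\mathbb R$ is $G_i*\bar B_i$.

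*Step 3: MS nodes.* Let $s_n+r_j$ be the value of the service clock when customer $j$ is admitted. Let $\Lambda^n$ put mass $1/n$ at $(r_j,v_i^n(j))$ for each customer admitted in $(0,n^2(t_0+1)]$. For $u\ge-s_n$,
$$\bar Z_i^n(u,x)=\hat Z_i^n(0,x+u+s_n)+\Lambda^n\{(r,v):r\le u,\ r+v>u+x\}. \tag{4.4}$$

By (G3), the monotone functions $\hat Z_i^n(0,\cdot)$ converge to the continuous function $\zeta'\rho_iG_i^e(\cdot,\infty)$ in $L^1$ and at the origin. Hence they converge uniformly.

Customers are admitted in the order of their indices. So (G2) gives
$$\Lambda^n\big((r,r']\times(x,\infty)\big)\to\big(B_i^\circ(r')-B_i^\circ(r)\big)G_i(x,\infty)$$
for continuity points $r<r'$ of $B^\circ$ and for $x$ in the dense set. The total masses of these strips converge as well. Thus $\Lambda^n$ converges weakly to $dB_i^\circ\otimes G_i$ on each such strip.

A customer counted in (4.4) with $r_j\le u-m$ is in service and has requirement above $m$. For $m\geq1$, such customers contribute at most $\varepsilon_n(m)$, by (G5). Letting $n\to\infty$ and then $m\to\infty$, we obtain
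$$\begin{aligned}\bar Z_i^n(u,x)\ \to\ &\zeta'\rho_iG_i^e(x+u+s_*,\infty)+\int_{(-\infty,u]}G_i(u+x-r,\infty)\,dB_i^\circ(r)\\ =\ &\int_{(-\infty,u]}G_i(u+x-r,\infty)\,d\bar B_i(r).\end{aligned} \tag{4.5}$$
This holds for $u>-s_*$ and for $u=0$, provided that $dB_i^\circ\otimes G_i$ does not charge the lines $r=u$ and $r+v=u+x$.

For $x=0$, this proviso excludes only countably many $u$, and (4.5) reads $\bar Z_i(u)=\bar B_i(u)-G_i*\bar B_i(u)$. The same identity holds for $u<-s_*$, where $\bar B_i$ is linear with slope $\zeta'\gamma_i$. Right continuity gives (3.3) everywhere.

*Step 4: conclusion.* We have constructed a fluid model solution. By Theorem 3.1, $\bar B$ is linear with slope $\zeta\gamma$, and $\bar Z\equiv\zeta\rho$. Hence $B^\circ$ and $D^\circ$ are continuous, and $\bar Z^n(0)\to\zeta\rho$. Since $dB_i^\circ$ has no atoms, (4.5) holds at $u=0$ for every $x\ge0$. Its right-hand side there equals $\zeta\rho_iG_i^e(x,\infty)$. ∎

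### 4.4 State-space collapse

**Theorem 4.8 (SSC).** *The following processes tend to zero in probability, uniformly on compact time intervals: $d_i^n$ for each MS node, $\hat W_i^n-\beta_i^e\hat Z_i^n-\beta_i\hat X_i^n$ for each node, and*
$$\hat Z^n-\frac{\min\{\hat W^n_{\rm Tot},w^*\}}{\beta^*}\rho,\qquad\tau^\top\hat X^n-(\hat W^n_{\rm Tot}-w^*)^+ .$$

*Proof.* By Lemma 4.6, it suffices to prove convergence to zero at the times $t_n/n^2$, for arbitrary $\omega_n\in\mathcal G^n$ and $t_n\le n^2t_0$. All the expressions vanish when the network is empty, so assume that $Q^n(t_n)\ne0$. We may pass to a subsequence as in Proposition 4.7.

At an MS node, (G5) gives
$$\int_m^\infty\bar Z_i^n(0,x)\,dx\le\int_m^\infty\hat Z_i^n(0,x)\,dx+\varepsilon_n(m).$$
By (G3) and (G5), the limit superior of the right-hand side tends to zero as $m\to\infty$. Together with Proposition 4.7 and bounded convergence on $[0,m]$, this yields $d_i^n(t_n/n^2)\to0$.

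The scaled work in service at this node is $\int_0^\infty\bar Z_i^n(0,x)\,dx$. The scaled work in its buffer is $\beta_i\hat X_i^n+o(1)$, by (G1) and (G2). This proves the claim on $\hat W_i^n$ at MS nodes. At HL nodes, $\beta_i^e=\beta_i$, and (G1)–(G3) give $\hat W_i^n=\beta_i\hat Q_i^n+o(1)$.

Summing over the nodes, we find that at time $t_n/n^2$,
$$\hat W^n_{\rm Tot}=\beta^*\zeta+\tau^\top\hat X^n+o(1).$$
If $\zeta=z^*$, the last two claims follow directly. If $\zeta<z^*$, then $Z^n(t_n)<K^n$ for large $n$. So $X^n(t_n)=0$, and they follow again. ∎

### 4.5 The reflection problem

Theorem 4.8 determines only the weighted sum $\tau^\top\hat X^n$. To find how it is divided among the nodes, we use two deterministic lemmas.

**Lemma 4.9 (Uniqueness).** *Two solutions of the reflection problem for $(\chi,w)$ with the same initial value coincide.*

*Proof.* Let $x$ and $x'$ be solutions. Consider an interval $[a,b]$ on which $w>0$, and let $y$ and $y'$ be as in Definition 4.2. The function $g=x-x'=g(a)+\tilde H(y-y')$ is continuous and of bounded variation.

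Let $\nu=\sum_i(dy_i+dy_i')$ and $u=d(y-y')/d\nu$. Almost everywhere with respect to $\nu$, the inequality $u_i>0$ implies $x_i=0$ and hence $g_i\le0$. Likewise, $u_i<0$ implies $g_i\ge0$. Put $\sigma_i=\operatorname{sgn}g_i$ where $g_i\ne0$, and $\sigma_i=-\operatorname{sgn}u_i$ elsewhere. Then $\sigma_iu_i=-|u_i|$.

As $g_i$ is continuous and of bounded variation, $dg_i$ vanishes on $\{g_i=0\}$ and $d|g_i|=\sigma_i\,dg_i$. The signs of the off-diagonal entries of $\tilde H$ and (4.1) now give
$$\frac{d}{d\nu}\sum_i\tau_i|g_i|=\sum_{i,j}\tau_i\sigma_i\tilde H_{ij}u_j\le-\sum_j|u_j|\sum_i\tau_i\tilde H_{ij}=0 .$$
So $\sum_i\tau_i|g_i|$ is nonincreasing on $[a,b]$.

If $w(t)=0$, both solutions vanish at $t$. If $w>0$ on $[0,t]$, take $a=0$. In the remaining case, let $a$ decrease to the last zero of $w$ before $t$, and use $\sum_i\tau_i|g_i(a)|\le2w(a)$. In all cases $g(t)=0$. ∎

Call a pair of vector functions $(x,y)$ on $[a,b]$ *regulated* if $x\ge0$, $y$ is continuous, and each $y_i$ is nonincreasing on every interval on which $x_i>0$.

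**Lemma 4.10 (Comparison).** *Let $(x,y)$ be regulated on $[a,b]$, and let $\eta>0$.*

*(i) Let $H'$ be a square matrix with nonpositive off-diagonal entries. If $x\ge\eta e+H'y$ on $[a,b]$ and $y(a)<0$, then $y<0$ on $[a,b]$.*

*(ii) Let $H'$ be $H$ or $\tilde H$. There are constants $c_0,C_0>0$, depending only on $H'$, with the following property. If $x=x(a)+f+H'y$, where $y(a)=0$, $f\ge-\eta e$ and $\eta\le c_0|x(a)|$, then $y\le C_0\eta e$ on $[a,b]$.*

*Proof.* (i) Suppose that there is a first time $t$ at which some component $y_k$ vanishes. Then $(H'y(t))_k\ge0$. By continuity of $y$, we have $x_k>0$ on some interval $[t-\delta,t]$. Hence $y_k(t)\le y_k(t-\delta)<0$, a contradiction.

(ii) Choose $j$ with $x_j(a)=|x(a)|$. There is a vector $v>0$ with $(H'v)_k\ge1$ for all $k\ne j$. For $H'=H$, let $\mathcal A$ be the set of nodes other than $j$, and take $v_j=\rho_j$ and $v_{\mathcal A}=\rho_{\mathcal A}+H_{\mathcal{AA}}^{-1}e$. For $H'=\tilde H$, restrict this vector to $\mathcal B$; by (4.1), $\tilde Hv_{\mathcal B}=\widetilde{Hv}\ge(Hv)_{\mathcal B}$.

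If $c_0$ is small enough, then $x(a)+f+2\eta H'v\ge\eta e$. Now apply (i) to the regulated pair $(x,y-2\eta v)$. ∎

### 4.6 Convergence of the buffer contents

*Proof of Theorem 4.1.* By Skorokhod's representation theorem, we may assume that the convergences in Lemma 4.4 and Theorem 4.8 hold almost surely. The other processes of each network are sampled from their conditional laws, so all pathwise identities are preserved. Fix a sample point at which these convergences hold.

*Step 1: the equation above the critical workload.* Let $[a,b]$ be an interval on which $\hat W_{\rm Tot}>w^*$. For large $n$, the processor does not idle on this interval, and $|\hat X^n|$ is bounded and bounded away from zero. By Theorem 4.8, uniformly on $[a,b]$,
$$\hat Z^n\to z^*\rho,\qquad\hat U_i^n\to(\mu_i\beta_i^e-1)z^*\rho_i,\qquad\frac{d\hat S^n}{dt}=\frac1{e^\top\hat Z^n}\to\frac1{z^*}.$$
Let $y_i^n(t)$ be the increment over $[a,t]$ of $\hat Y_i^n$ if $i\in\mathcal B$, and of $\hat Y_i^n-\kappa_i^n\hat S^n$ if $i\in\mathcal N$. The pair $(\hat X^n,y^n)$ is regulated. Since $H\rho=0$, we have $HK^n=H\kappa^n$. Thus (2.3) becomes
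$$\hat X^n(t)=\hat X^n(a)+f^n(t)+Hy^n(t), \tag{4.6}$$
where, uniformly on $[a,b]$,
$$f^n_i(t)\to\hat\xi_i(t)-\hat\xi_i(a)-\frac{t-a}{z^*}\sum_{j\in\mathcal B}H_{ij}\kappa_j .$$

Let $\eta>0$ be small. For all sufficiently small $\delta>0$ and all large $n$, the increments of $f^n$ over intervals of length at most $\delta$ are at most $\eta$ in norm. Lemma 4.10(ii) gives
$$0\le y^n_{\mathcal B}(t)-y^n_{\mathcal B}(t_1)\le C_0\eta e\quad\text{for }a\le t_1\le t\le\min\{t_1+\delta,b\}. \tag{4.7}$$

*Step 2: the non-bottleneck buffers vanish.* Suppose that $\mathcal N\ne\emptyset$. Fix $t_1$, let $t$ range as in (4.7), and put $y=y^n_{\mathcal N}-y^n_{\mathcal N}(t_1)$. By (4.6) and (4.7),
$$\hat X^n_{\mathcal N}=\hat X^n_{\mathcal N}(t_1)+g+H_{\mathcal{NN}}y,\qquad|g|\le C_2\eta,$$
where $C_2>0$ depends only on $H$. Let $v=H_{\mathcal{NN}}^{-1}e>0$ and $r_n=\min_{i\in\mathcal N}\kappa_i^n/(2z^*v_i)$, so that $r_n\to\infty$. Define
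$$h(t)=\big(|\hat X^n_{\mathcal N}(t_1)|-r_n(t-t_1)\big)^++2C_2\eta,\qquad\bar y(t)=h(t)v-H_{\mathcal{NN}}^{-1}\hat X^n_{\mathcal N}(t_1).$$
For large $n$, on any interval on which $\hat X_i^n>0$ we have $y_i'\le-\kappa_i^n/(2z^*)\le\bar y_i'$ almost everywhere. So the pair $(\hat X^n_{\mathcal N},y-\bar y)$ is regulated. Moreover, $\bar y(t_1)\ge2C_2\eta v>0$, and
$$\hat X^n_{\mathcal N}=g+he+H_{\mathcal{NN}}(y-\bar y),\qquad C_2\eta e\le g+he\le2he .$$
Lemma 4.10(i) gives $y<\bar y$, and hence $H_{\mathcal{NN}}^{-1}\hat X^n_{\mathcal N}\le2hv$. This inverse is nonnegative with positive diagonal. Therefore
$$|\hat X^n_{\mathcal N}(t)|\le C_3h(t), \tag{4.8}$$
where $C_3$ depends only on $H_{\mathcal{NN}}$.

Take $t_1=t-\delta$ in (4.8). As $\eta$ and $\delta$ can be arbitrarily small, $\hat X^n_{\mathcal N}(t)\to0$ for each $t\in(a,b]$. The same holds at $t=a$: use (A4) if $a=0$, and enlarge the interval slightly to the left otherwise. Taking $t_1=\max\{t-\delta,a\}$ in (4.8) now shows that $\hat X^n_{\mathcal N}\to0$ uniformly on $[a,b]$.

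*Step 3: identification of the limit.* Apply the map $x\mapsto\tilde x$ to (4.6). By (4.1), (4.2) and Step 2, uniformly on $[a,b]$,
$$\hat X^n_{\mathcal B}(t)=\hat X^n_{\mathcal B}(a)+\chi(t)-\chi(a)+\tilde Hy^n_{\mathcal B}(t)+o(1). \tag{4.9}$$
By (4.7) and (4.9), both $y^n_{\mathcal B}$ and $\hat X^n$ are bounded and asymptotically equicontinuous on $[a,b]$.

For each $\epsilon>0$, the set $\{t\le t_0:\hat W_{\rm Tot}(t)\ge w^*+\epsilon\}$ is covered by finitely many disjoint intervals $[a,b]$ of this kind. At the times $t\le t_0$ with $\hat W_{\rm Tot}(t)\le w^*+2\epsilon$, Theorem 4.8 gives $\tau^\top\hat X^n(t)\le3\epsilon$ for large $n$. Hence $\hat X^n$ is asymptotically equicontinuous on every interval $[0,t_0]$.

Every subsequence of $\hat X^n$ therefore has a further subsequence with a continuous, locally uniform limit $x$. This limit satisfies $x(0)=x_0$, $x_{\mathcal N}=0$ and $\tau^\top x=(\hat W_{\rm Tot}-w^*)^+$.

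On an interval $[a,b]$ as in Step 1, pass to one more subsequence along which $y^n_{\mathcal B}\to y$. Then $y$ is continuous and nondecreasing, and (4.9) passes to the limit. If $i\in\mathcal B$ and $x_i>0$ on a compact subinterval, then $y_i^n$ is constant there for large $n$, and so is $y_i$. Thus $\int_a^bx_i\,dy_i=0$, and $x_{\mathcal B}$ solves the reflection problem.

This proves existence. By Lemma 4.9, the solution is unique and the whole sequence $\hat X^n$ converges to $\hat X$. The solution is a measurable function of its data, because its graph is an analytic set (rational $a$ and $b$ suffice in Definition 4.2). Since $\hat Q^n=\hat Z^n+\hat X^n$, Theorem 4.8 completes the proof. ∎

### 4.7 The support of the limit and the steady state

*Proof of Corollary 4.2.* The process $\hat Q$ takes values in the closed set $\mathcal I$. The law of $\hat W_{\rm Tot}(t)$ has support $[0,\infty)$, so the support of $\hat Q(t)$ contains the segment $\{\zeta\rho:0\le\zeta\le z^*\}$.

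Fix $x\in\mathbb R_+^{\mathcal B}$ and $\epsilon,\eta>0$. With positive probability, $\epsilon<\hat W_{\rm Tot}(t/2)-w^*<2\epsilon$. The Brownian motion $\chi$ is nondegenerate. So, independently and with positive probability, $\chi(s)-\chi(t/2)$ stays within $\eta$ of $(2s/t-1)x$ for $s\in[t/2,t]$.

Take $\eta$ small relative to $\epsilon$. Since $\tau_{\mathcal B}^\top\chi=\tau^\top\hat\xi$, on these two events we have $\hat W_{\rm Tot}>w^*$ throughout $[t/2,t]$. Lemma 4.10(ii) bounds the function $y$ of Definition 4.2 on this interval by $C_0\eta e$. Hence $|\hat X_{\mathcal B}(t)-x|=O(\epsilon)$, which proves the claim on the support.

On $\mathcal I$, the workload is the continuous function $\beta^*\zeta+\tau^\top x$ of the state. With two or more bottlenecks, each workload above $w^*$ belongs to more than one point of $\mathcal I$. So $\hat Q(t)$ cannot be a continuous function of $\hat W_{\rm Tot}(t)$. With one bottleneck, the function is given by Theorem 4.1 and the remark that follows it. ∎

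*Proof of Corollary 4.3.* Assumption (A1) follows from the functional central limit theorem for renewal processes, and (A4) holds for the empty state.

Extend the stationary arrival processes to negative times. Let each external customer bring its entire route and all its requirements on arrival. This does not change the law of the queue lengths, since each requirement and each routing decision is independent of the past when it is first used. The law of $Q^n(t)$ is that of the queue length vector at time $0$ in the network started empty at time $-t$.

Let $\sigma_n$ be the supremum of all $u\ge0$ such that the work arriving in $[-u,0]$ is at least $u$. The actual remaining work in the network is the workload of a work-conserving single server. So any busy period in progress at time $0$ began no earlier than $-\sigma_n$. This workload can only increase if the network is started earlier. Any two networks started before $-\sigma_n$ are therefore both empty at, or just before, some time in $[-\sigma_n,0]$, and they agree from then on.

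We show that $\sigma_n/n^2$ is tight. Put $a_i=\lambda_i\tau_i$, so that $\sum_ia_i=1$. If the work arriving in $[-u,0]$ is at least $u>0$, then some stream $i$ with $\lambda_i>0$ brings at least $a_iu$. Number the customers of this stream backwards from time $0$. Let $s_j$ be the total requirement of the $j$th, and let $u_j$ be the gap between the $(j-1)$th and the $j$th. If $k$ of them arrive in $[-u,0]$, then
$$s_1+\sum_{j=2}^k(s_j-a_iu_j)\ge0\qquad\text{and}\qquad u\le\frac{s_1+\dots+s_k}{a_i}.$$
The summands $s_j-a_iu_j$ are i.i.d. with mean at most $-\tau_i\theta/n$. Their second moments, and that of $s_1$, are bounded in $n$. Kolmogorov's inequality on dyadic blocks shows that the first inequality holds for some $k\ge Ln^2$ with probability $O(1/L)$, uniformly in $n$. For $k<Ln^2$, the second inequality bounds $u$ by a variable with mean $O(Ln^2)$. This proves tightness.

It follows that $Q^n(\infty)$ exists. The total variation distance between the laws of $\hat Q^n(t)$ and $Q^n(\infty)/n$ is at most $\mathbb P(\sigma_n\ge n^2t)$, which tends to zero as $t\to\infty$, uniformly in $n$. For each fixed $t$, Theorem 4.1 gives $\hat Q^n(t)\Rightarrow\hat Q(t)$. Since the Prokhorov metric is complete, both iterated limits exist and are equal. ∎
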